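\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xs}{x^\star}
\newcommand{\zs}{\zeta_\star}
\newcommand{\xh}{\widehat{x}}
\newcommand{\fedsplit}{\texttt{FedSplit}}
\newcommand{\fedprox}{\texttt{FedProx}}
\newcommand{\asplit}{\texttt{AnchorSplit}}
\newcommand{\msplit}{\texttt{MultiSplit}}
\DeclareMathOperator{\prox}{\mathbf{prox}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
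\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\arsinh}{arsinh}
\setlist[enumerate]{label=(\alph*),font=\upshape}

\begin{document}

\begin{center}
{\bf\Large \msplit: Federated splitting at a rate\\[1mm]
free of the condition number}

\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In hub-and-spoke optimization, the \fedsplit\ method reaches accuracy
$\eps$ in order $\sqrt{\kappa}\log(1/\eps)$ rounds, where $\kappa$ is
the condition number of the losses. We show that $\sqrt\kappa$ can be
replaced by a \emph{sensitivity} $\beta$, which measures how far the
solution moves when the clients' losses are translated against one
another. The same number controls the fixed point error of \fedprox.
It never exceeds $\sqrt{\kappa}/2$, and it stays bounded on natural
families with dissimilar clients and unbounded $\kappa$. Our method,
\msplit, converges in $O((1+\beta)\log(1/\eps))$ rounds, with
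$O(\log(1/\eps))$ vectors per message. This linear rate needs neither
smoothness nor strong convexity, and it holds for maximal monotone
operators. We prove that it is optimal up to a constant factor. With
no bound on sensitivity, we determine the number of rounds needed to
make the average gradient at most $\theta$ times the spread of the
client gradients, plus $\eps$. For every $\theta\in(0,1]$, this number
is $(1+o(1))\log(1/\eps)/(2\arsinh\theta)$.
\end{abstract}

\section{Introduction}

A federated learning system fits one model to data that remain with
many clients~\cite{McM17}. Clients can compute freely between
exchanges with a central server, but each exchange is expensive. The
basic theoretical question is therefore how many rounds of
communication are needed to solve
\begin{equation}\label{eq:min}
\text{minimize}\quad F(x):=\frac1m\sum_{j=1}^m f_j(x),
\end{equation}
where client $j$ holds the convex loss $f_j\colon\R^d\to\R$.

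Pathak and Wainwright~\cite{PW20} showed that \fedprox~\cite{Li20} and
multi-step local gradient descent generally have the wrong fixed
points. They proposed \fedsplit, a form of Peaceman--Rachford
splitting~\cite{PR55,LM79} that has the right ones. It takes
$O(\sqrt\kappa\log(1/\eps))$ rounds on losses with condition number
$\kappa$, as do later methods based on local gradient
steps~\cite{Mis22}. This order is optimal in the worst case for the
class of methods studied by Arjevani and Shamir~\cite{AS15}. However,
accelerated gradient descent attains it with one gradient per round. A
client that computes proximal steps can deal with its own curvature,
and one would expect communication to be spent only on the interaction
between clients.

We prove that this expectation is correct, and identify a sharp
measure of the interaction. The sensitivity $\beta$ of a federated
problem bounds the movement of its solution when the losses are
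translated by different vectors. Our main result is that
$O((1+\beta)\log(1/\eps))$ rounds suffice, whatever the curvature, and
that no randomized protocol with gradient and proximal access improves
this order. In the guarantee of~\cite{PW20}, it replaces $\sqrt\kappa$
by $O(1+\beta)$ both in the rate and in the error floor caused by
inexact proximal steps. The method runs anchored copies of \fedsplit\
at many stepsizes in parallel. Models are passed from larger stepsizes
to smaller ones, and gradient corrections in the opposite direction.
The analysis uses no function values, so it applies to inclusions
\begin{equation}\label{eq:inc}
\text{find } x \text{ such that}\quad
0\in A(x):=\frac1m\sum_{j=1}^m A_j(x)
\end{equation}
with maximal monotone $A_j$. These cover nonsmooth losses, constraints,
saddle point problems and monotone games. Our second result makes no
assumption relating the clients. It shows that a geometrically
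decreasing stepsize makes the client gradients cancel to any fixed
relative precision in logarithmically many rounds, with the optimal
leading constant.

Most earlier improvements on $\sqrt\kappa$ assume similar clients. If
the Hessians differ by at most $\delta$ and $F$ is $\mu$-strongly
convex, then order $\sqrt{1+\delta/\mu}\,\log(1/\eps)$ rounds
suffice~\cite{Kov22,JRS24}. That bound and ours are incomparable; ours
can be small when $\delta/\mu$ is of order $\kappa$. Bounding
heterogeneity at the optimum alone does not help~\cite{Pat24}. Error
bounds give linear rates without strong convexity~\cite{App23,vT25},
but their constants still depend on curvature. Closer to our work are
results for special structures. For commuting matrices, cycling the
Peaceman--Rachford stepsize takes $O(\log\kappa\log(1/\eps))$
steps~\cite{PR55,BVY62}. For consistent linear systems, accelerated
projections converge at a rate set by the clients' row
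spaces~\cite{Azi17}, and dual methods for linear models also exploit
separation between data blocks~\cite{Smi18}.

We borrow several ideas. Anchoring is due to Halpern~\cite{Hal67}. For
a constant stepsize, our Lemma~\ref{lem:potential} is the known
potential inequality behind its optimal rate~\cite{Dia20,Lie21,Kim21}.
Park and Ryu use anchoring weights built from geometric
sums~\cite{PR22}, and study anchoring without a fixed
point~\cite{PR23}. Our relaxed reflections occur in generalized
alternating projections~\cite{FG17} and in the family of federated
methods of~\cite{Mal21}. Combining a proximity bound with geometric
scaling is classical in separable optimization~\cite{HS90}. The new
ingredients are the two-way coupling between stepsizes and the
extension of the potential inequality to geometric stepsizes.

Section~\ref{sec:existing} recalls the two proximal algorithms that
motivate us and defines sensitivity. Section~\ref{sec:framework}
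presents our procedures and their guarantees, and
Section~\ref{sec:lower} gives the lower bounds. All proofs are in
Section~\ref{sec:proofs}. Section~\ref{sec:discussion} discusses
limitations and open questions.

\subsection{Notation}

\paragraph{Block vectors:}
We give $(\R^d)^m$ the averaged inner product
$\ip uv=\frac1m\sum_j u_j^\T v_j$ and its norm. A vector $x\in\R^d$ is
identified with $(x,\dots,x)$, which has the same norm. We write
$\overline u=\frac1m\sum_j u_j$ and $u^\perp=u-\overline u$. These two
parts of $u$ are orthogonal.

\paragraph{Operators:}
Each $A_j$ is a maximal monotone, possibly set-valued, operator on
$\R^d$. Problem~\eqref{eq:min} is the case $A_j=\partial f_j$. The
resolvent $J_{sA_j}=(I+sA_j)^{-1}$ then equals $\prox_{sf_j}$. For any
resolvent $J$, the maps $J$, $I-J$ and $2J-I$ are everywhere defined
and nonexpansive~\cite{BC17}. For single-valued operators, the
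\emph{spread} at $x$ is
\[
\zeta(x):=\Big(\frac1m\sum_{j=1}^m\|A_j(x)-A(x)\|^2\Big)^{1/2}.
\]

\paragraph{Solutions:}
We assume that~\eqref{eq:inc} has a solution $\xs$, and fix vectors
$h_j^\star\in A_j(\xs)$ with mean zero. For an initialization $x^0$,
we put $R:=\|x^0-\xs\|$ and $\zs:=\|h^\star\|$.

\section{Existing algorithms and the sensitivity of a problem}
\label{sec:existing}

\subsection{Two proximal algorithms}

Deterministic \fedprox\ iterates
$x\leftarrow\frac1m\sum_j\prox_{sf_j}(x)$. \fedsplit\ instead
alternates two reflections:
\[
z_j\leftarrow2\prox_{sf_j}(w_j)-w_j,\qquad
w_j\leftarrow2\overline z-z_j.
\]
Suppose that each $f_j$ is $\ell$-strongly convex and $L$-smooth, and
let $\kappa=L/\ell$. If $s=1/\sqrt{\ell L}$ and each proximal step has
error at most $b$, then by~\cite[Theorem~1]{PW20} the average after
$t$ rounds satisfies
\begin{equation}\label{eq:pw}
\|\overline z-\xs\|\le
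\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{t}
\sqrt{R^2+s^2\zs^2}+(\sqrt\kappa+1)\,b.
\end{equation}

\subsection{Sensitivity}

A \emph{state} is a pair $Z=(u,g)$ of block vectors with
$g_j\in A_j(u_j)$ for all $j$. We describe it by four components:
\[
x=\overline u,\qquad e=u^\perp,\qquad p=\overline g,\qquad h=g^\perp.
\]
Here $x$ is the average model, $e$ the disagreement between local
models, $p$ the average gradient, and $h$ the list of gradient
corrections. Components carry the same labels as their state. If
$p=0$ and $e=0$, then $x$ solves~\eqref{eq:inc}. One such state is
$Z^\star=(\xs,h^\star)$. By monotonicity, any two states satisfy
\begin{equation}\label{eq:mono}
\ip{p-p'}{x-x'}+\ip{e-e'}{h-h'}\ge0.
\end{equation}

For smooth and strongly convex losses, the pair $(p,e)$ determines the
state. Indeed, $x$ is the minimizer of $\frac1m\sum_jf_j(x+e_j)-p^\T x$,
so $e$ translates the losses and $p$ tilts their average. The
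dependence of $x$ on $p$ reflects strong convexity, and that of $h$ on
$e$ reflects smoothness. We leave both unrestricted. We ask only that
$x$ be $\beta$-Lipschitz in $e$, and that $h$ be $\beta$-Lipschitz in
$p$. The following formulation also makes sense for set-valued
operators.

\begin{definition}\label{def:sens}
A problem has \emph{sensitivity at most $\beta$} if, for any states
$Z_1$ and $Z_2$, there is a state $Z^\circ$ with
\[
p^\circ=p_1,\quad e^\circ=e_2,\quad
\|x^\circ-x_1\|\le\beta\|e_1-e_2\|,\quad
\|h^\circ-h_2\|\le\beta\|p_1-p_2\|.
\]
\end{definition}

Adding linear terms to the losses does not change the sensitivity. In
particular, it places no restriction on $\zs$.

\begin{proposition}\label{prop:examples}
Problem~\eqref{eq:min} has sensitivity at most $\beta$ in each of the
following cases.
\begin{enumerate}
\item Each $f_j$ is $\ell$-strongly convex and $L$-smooth, and
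$\beta=(\kappa-1)/(2\sqrt\kappa)$.
\item Each $f_j$ is quadratic with Hessian $H_j\succeq0$, the mean
Hessian $H$ is invertible, and
\begin{equation}\label{eq:lsbeta}
\beta^2=\lambda_{\max}\Big(H^{-1}\Big(\frac1m\sum_jH_j^2\Big)H^{-1}\Big)-1.
\end{equation}
No smaller value is valid in this case.
\item The losses are smooth, strongly convex and separable in a common
orthonormal basis, and $\beta=\sqrt{m-1}$.
\item We have $f_j(x)=\phi_j(P_jx)+\frac\lambda2\|x\|^2$ and
$\beta=\sqrt{m/\gamma-1}$. Here $\lambda\ge0$, the $\phi_j$ are finite
convex functions, and the $P_j$ are orthogonal projections such that,
for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:riesz}
\Big\|\sum_jv_j\Big\|^2\ge\gamma\sum_j\|v_j\|^2
\qquad\text{whenever }v_j\in\range P_j.
\end{equation}
\end{enumerate}
\end{proposition}

\noindent Section~\ref{pf:examples} contains the proof.

\medskip
Part (a) covers every problem to which~\eqref{eq:pw} applies. In part
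(c), the basis need not be known. Part (d) covers overparameterized
linear models, with $P_j$ projecting onto the features of client $j$.
Its bound does not depend on the loss or on the ridge parameter.

Sensitivity also quantifies the incorrectness of \fedprox. For
worst-case bounds on this error in terms of conditioning,
see~\cite{Wan26}.

\begin{proposition}\label{prop:fedprox}
Suppose that $F$ has a unique minimizer and the sensitivity is at most
$\beta$. Then each fixed point $x_s$ of \fedprox\ with stepsize $s$
obeys $\|x_s-\xs\|\le\beta s\zs$. For quadratic losses with given
positive definite Hessians, the value in~\eqref{eq:lsbeta} is the
smallest constant for which this holds for all linear terms and all
$s>0$.
\end{proposition}

\noindent This is proved in Section~\ref{pf:fedprox}.

\subsection{Illustrative examples}

Take two quadratic losses with Hessians $\diag(\ell,L,\ell,L)$ and
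$\diag(\ell,L,L,\ell)$. Then $\beta\le1$, although the Hessians differ
by $L-\ell$. In the first two coordinates, \fedsplit\ multiplies the
norm of the error in $z$ by $|1-s\ell|/(1+s\ell)$ and $|1-sL|/(1+sL)$.
Hence no fixed stepsize improves the factor in~\eqref{eq:pw}.

A second example is the spiked ensemble used in~\cite{PW20} to study
conditioning. Its Hessians are $I+(\kappa-1)v_jv_j^\T$, for $m\le d$
random unit vectors $v_j$. Part (d) applies with $\gamma$ equal to the
least eigenvalue of their Gram matrix. The sensitivity therefore stays
bounded as $\kappa\to\infty$.

\section{A multiscale framework and convergence guarantees}
\label{sec:framework}

\subsection{Residuals at different stepsizes}

We measure the error of a state at stepsize $s$ by
\[
\res_s(Z):=\big(s\|p\|^2+\|e\|^2/s\big)^{1/2}.
\]
A small residual at a large stepsize gives good control of $p$. At a
small stepsize it gives good control of $e$. Definition~\ref{def:sens}
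provides a state that has the better $p$ \emph{and} the better $e$.
We cannot compute this state directly. However, its model is close to
that of the first state, and its corrections are close to those of the
second. We will see that $O(1+\beta)$ rounds of splitting, anchored at
these two pieces, nearly match its residual.

\subsection{Splitting procedures}

Our building block relaxes both reflections in \fedsplit\ and pulls
the iterates toward an anchor.

\begin{algorithm}[$\asplit(x^0,y^0,s,\rho,T)$]\label{alg:anchor}
\leavevmode\par\noindent
\textbf{Given} a model anchor $x^0$, a correction anchor $y^0$ with
$\overline{y^0}=0$, a final stepsize $s>0$, a ratio $\rho\in(0,1]$,
and a number of rounds $T$.

\noindent\textbf{Initialize} $w_j^1=x^0$. Put $s_t=s\rho^{t-T}$,
$c_t=1+\rho+\dots+\rho^{t-1}$ and $a_t=c_t/c_{t+1}$.

\noindent\textbf{For} $t=1,\dots,T$:
\begin{enumerate}[label=\arabic*.,itemsep=0pt]
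\item \emph{Local step:} $u_j^t=J_{s_tA_j}(w_j^t+s_ty_j^0)$ and
$g_j^t=y_j^0+(w_j^t-u_j^t)/s_t$.
\item \emph{Communication:} client $j$ sends
$z_j^t=(1+\rho)u_j^t-\rho w_j^t$ and receives $\overline{z^t}$.
\item \emph{Anchoring:}
$w_j^{t+1}=(1-a_t)x^0+a_t\big((1+\rho)\overline{z^t}-\rho z_j^t\big)$.
\end{enumerate}
\textbf{Return} the state $(u^T,g^T)$.
\end{algorithm}

The broadcasts determine $\overline{w^t}$, $\overline{u^t}$ and
$\overline{g^t}$. Thus each client knows the returned model $x$ and its
own correction $h_j$. Our main procedure arranges copies of
Algorithm~\ref{alg:anchor} in a grid.

\begin{algorithm}[$\msplit$]\label{alg:multi}
\leavevmode\par\noindent
\textbf{Given} $x^0$, a stepsize $s>0$, and integers $N\ge1$ and
$k\ge0$.

\noindent\textbf{Initialize} $x_{i,-1}=x^0$ and $h_{-1,l}=0$. Put
$s_{i,l}=16^{i-l}s$.

\noindent\textbf{For} $n=0,\dots,2k$, compute in parallel, for all
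$0\le i,l\le k$ with $i+l=n$,
\[
Z_{i,l}=\asplit\big(x_{i,l-1},\;h_{i-1,l},\;s_{i,l},\;1,\;N\big).
\]
\textbf{Return} the state $Z_{k,k}$ and its model $\xh=x_{k,k}$.
\end{algorithm}

This takes $(2k+1)N$ rounds. Each message contains at most $k+1$
vectors, and the server only computes averages.

\subsection{Convergence results}

\subsubsection{Problems of bounded sensitivity}

Our main theorem allows arbitrary maximal monotone operators and an
arbitrary stepsize.

\begin{theorem}\label{thm:main}
Suppose that the sensitivity is at most $\beta$, and let $N\ge42\beta$.
For every $s>0$, after $(2k+1)N$ rounds, \msplit\ returns a state with
\[
\res_s(Z_{k,k})\le\frac{2\cdot4^{-k}}{N}\sqrt{R^2/s+s\zs^2}.
\]
\end{theorem}

\noindent We give the proof in Section~\ref{pf:main}. Regularity is
needed only to convert the residual into other measures of error.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main}, the following hold.
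\begin{enumerate}
\item Let $A$ be $\mu$-strongly monotone and let $s=1/(\mu N)$. If each
resolvent of stepsize $\sigma$ is computed with error at most
$b\sqrt{\sigma/s}$, then
\begin{equation}\label{eq:new}
\|\xh-\xs\|\le3\cdot4^{-k}\sqrt{R^2+s^2\zs^2}+14Nb.
\end{equation}
\item Let each $A_j$ be $L$-Lipschitz and let $s=1/L$. With exact
resolvents,
\[
\|A(\xh)\|\le3\cdot4^{-k}(LR+\zs)/N.
\]
\end{enumerate}
\end{corollary}

\noindent The proof appears in Section~\ref{pf:cor}.

\paragraph{Comparison with \fedsplit:}
The bound~\eqref{eq:new} has the form of~\eqref{eq:pw}, with
$N=O(1+\beta)$ in the role of $\sqrt\kappa$. No smoothness constant
appears in it, and only the average needs to be strongly monotone. By
Proposition~\ref{prop:examples}(a), the number of rounds per halving
is always $O(\sqrt\kappa)$. For losses separable in an unknown basis it
is $O(\sqrt m)$. For ridge-regularized support vector machines
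satisfying~\eqref{eq:riesz} it is $O(\sqrt{m/\gamma})$, however small
the ridge parameter.

\subsubsection{Problems of arbitrary sensitivity}

We next make no assumption relating the clients, and use one run of
Algorithm~\ref{alg:anchor} with $\rho<1$. Each message is then a
single vector. Define
\[
\theta:=\frac{1-\rho}{2\sqrt\rho},\qquad\text{so that}\qquad
\rho=\exp(-2\arsinh\theta).
\]

\begin{theorem}\label{thm:free}
Let $Z=\asplit(x^0,0,s,\rho,T)$, and put $K=\rho^{-T}-1$.
\begin{enumerate}
\item With $\widetilde\zeta=\|h\|+\zs/K$, we have
\[
\|p\|\le\theta\widetilde\zeta+\frac{(1-\rho)R}{\rho sK},\qquad
\|e\|\le(1-\rho)s\widetilde\zeta+\frac{\theta R}{K}.
\]
\item If each $A_j$ is $L$-Lipschitz, $\theta\le1$, and $s=\eta/L$ with
$0<\eta\le1/2$, then
\[
\|A(x)\|\le(1+8\eta)\,\theta\,\zeta(x)
+\frac{7\theta}{\eta}\cdot\frac{LR+\zs}{\rho^{-T}-1}.
\]
\end{enumerate}
\end{theorem}

\noindent Section~\ref{pf:free} contains the proof.

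\medskip
In part (b), heterogeneity enters the first term only through its value
at the returned point, and the second term decays geometrically. For
an example of part (a), take nonsmooth $G$-Lipschitz losses and
$\eps\le G$. Choose $\theta=\eps/(4G)$, $s=\delta/(2\eps)$ and
$K\ge\max\{1,20\theta R/\delta\}$. Then $\|p\|\le\eps$ and
$\|e\|\le\delta$ after $O((G/\eps)\log(2+R/\delta))$ rounds. Thus
agreement between the local models has only a logarithmic cost.

\section{Lower bounds}\label{sec:lower}

We consider randomized $T$-round protocols with a shared seed and a
budget $\Lambda$. In each round, client $j$ makes at most $\Lambda$
adaptive queries $(z,s)$ with $\|z\|\le\Lambda$. It receives $A_j(z)$
and $J_{sA_j}(z)$, and also $f_j(z)$ in a minimization problem. All
queries and answers become public at the end of the round. The output
$\xh$ is any measurable function of this information with
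$\|\xh\|\le\Lambda$. The budget may be arbitrarily large, but may not
depend on the dimension. Both of our algorithms are of this kind,
since their updates are Lipschitz with dimension-free constants.

\begin{theorem}\label{thm:lower}
Fix $L,R,\Lambda>0$ and $T\ge1$, and let $x^0=0$. In each case below,
for all large enough $d$ and every protocol, there are convex
$L$-smooth losses with a common minimizer of norm $R$ for which the
stated bound holds with probability at least $3/4$.
\begin{enumerate}
\item Given $\beta>1$, there are two clients, the sensitivity is at
most $\beta$, and
\[
\|\nabla F(\xh)\|\ge\frac{LR}{3\beta^3}
\Big(\frac{\beta-1}{\beta+1}\Big)^T.
\]
\item Given $0<\theta<\theta'$, the number of clients depends only on
$(\theta',T)$, and
\[
\|\nabla F(\xh)\|\ge\theta\,\zeta(\xh)+c\,LR\exp(-2T\arsinh\theta'),
\]
where $c>0$ depends only on $(\theta,\theta')$.
\end{enumerate}
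\end{theorem}

\noindent The proof is in Section~\ref{pf:lower}. Combining it with the
upper bounds determines two round complexities.

\begin{corollary}\label{cor:complexity}
Consider problems with $L$-Lipschitz monotone operators and
$LR+\zs\le1$, in any dimension and with any number of clients. Require
success with probability at least $1/2$.
\begin{enumerate}
\item Let $\beta\ge2$ and $\eps\le(3\beta^3)^{-2}$. Over problems of
sensitivity at most $\beta$, the minimax number of rounds for
$\|A(\xh)\|\le\eps$ is $\Theta(\beta\log(1/\eps))$.
\item Fix $\theta\in(0,1]$. Over all such problems, the minimax number
of rounds for $\|A(\xh)\|\le\theta\zeta(\xh)+\eps$ is
\[
(1+o(1))\,\frac{\log(1/\eps)}{2\arsinh\theta}\qquad\text{as }\eps\to0.
\]
\end{enumerate}
Both statements remain true for the subclass of convex minimization
problems.
\end{corollary}

Part (a) follows from Corollary~\ref{cor:main}(b) and
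Theorem~\ref{thm:lower}(a), since
$\log\frac{\beta+1}{\beta-1}\le\frac2{\beta-1}$. For part (b), apply
Theorem~\ref{thm:free}(b) with $\theta/(1+8\eta)$ in place of $\theta$,
together with Theorem~\ref{thm:lower}(b). Let $\eps\to0$, and then let
$\eta\downarrow0$ and $\theta'\downarrow\theta$. In these terms,
monotone games need no more rounds than convex minimization.

\section{Proofs}\label{sec:proofs}

\subsection{Two inequalities for \asplit}

Let $(x_t,e_t,p_t,h_t)$ be the components of the state $(u^t,g^t)$ in
Algorithm~\ref{alg:anchor}. Define
\[
S_t=\sum_{i=1}^ts_i=s_1c_t,\qquad
S_t'=\sum_{i=1}^t\frac1{s_i}=\frac{c_t}{s_t}.
\]

\begin{lemma}\label{lem:potential}
For $1\le t\le T$, we have $\rho^tX_t+Y_t\le0$, where
\[
X_t=S_t\|p_t\|^2+\ip{p_t}{x_t-x^0},\qquad
Y_t=S_t'\|e_t\|^2+\ip{e_t}{h_t-y^0}.
\]
\end{lemma}

\begin{proof}
Replacing $A_j$ by $A_j(x^0+\cdot)-y_j^0$, we may assume that both
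anchors are zero. Then $w^t=u^t+s_tg^t$ and $z^t=u^t-s_{t+1}g^t$, and
the update reads $w^{t+1}=a_t(\overline{z^t}-\rho(z^t)^\perp)$. Note
that $a_t=S_t/S_{t+1}$ and $\rho a_t=S_t'/S_{t+1}'$. The two orthogonal
parts of the update are therefore
\begin{equation}\label{eq:rec}
\begin{aligned}
x_{t+1}+s_{t+1}p_{t+1}&=\frac{S_t}{S_{t+1}}\,(x_t-s_{t+1}p_t),\\
h_{t+1}+\frac{e_{t+1}}{s_{t+1}}
&=\frac{S_t'}{S_{t+1}'}\Big(h_t-\frac{e_t}{s_{t+1}}\Big).
\end{aligned}
\end{equation}
Both have the form $v'+\sigma r'=\frac S{S^+}(v-\sigma r)$ with
$S^+=S+\sigma$. Such a relation gives
\begin{align*}
\ip r{v'}&=\tfrac S{S^+}\big(\ip rv-\sigma\|r\|^2\big)-\sigma\ip r{r'},\\
\ip{r'}v&=\tfrac{S^+}S\big(\ip{r'}{v'}+\sigma\|r'\|^2\big)+\sigma\ip r{r'}.
\end{align*}
The terms $\ip r{r'}$ cancel in the sum, so
\[
\ip{r'-r}{v'-v}=\frac\sigma{S^+}\big(S\|r\|^2+\ip rv\big)
-\frac\sigma S\big(S^+\|r'\|^2+\ip{r'}{v'}\big).
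\]
For the first line of~\eqref{eq:rec}, the coefficients $\sigma/S^+$ and
$\sigma/S$ are $\rho^t/c_{t+1}$ and $\rho^t/c_t$. For the second, they
are $1/c_{t+1}$ and $1/(\rho c_t)$. Adding the two identities and
applying~\eqref{eq:mono} to consecutive states gives
\[
0\le\frac{\rho^tX_t+Y_t}{c_{t+1}}
-\frac{\rho^{t+1}X_{t+1}+Y_{t+1}}{\rho c_t}.
\]
Since $w^1=0$, we have $X_1=Y_1=0$. The lemma follows by induction.
\end{proof}

For $\rho=1$, the output competes with every state, whether or not that
state is a solution.

\begin{lemma}\label{lem:compare}
Let $Z=\asplit(x^0,y^0,s,1,N)$. For every state $Z^\circ$,
\[
\res_s(Z)\le\res_s(Z^\circ)
+\frac1N\Big(\frac{\|x^\circ-x^0\|^2}s+s\|h^\circ-y^0\|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Associate with each state the block vectors
\[
r=\sqrt s\,p+e/\sqrt s,\qquad v=(x-x^0)/\sqrt s+\sqrt s\,(h-y^0).
\]
We must show that $\|r_N\|\le\|r^\circ\|+\|v^\circ\|/N$.
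By~\eqref{eq:rec}, we have $v_{t+1}+r_{t+1}=\frac t{t+1}(v_t-r_t)$, and
also $v_1+r_1=0$. Put $d_t=\|(v_t+r_t)-(v^\circ+r^\circ)\|$.
Monotonicity says that $\ip{r_t-r^\circ}{v_t-v^\circ}\ge0$, which
implies
\[
\|v_t-v^\circ\|\le d_t,\qquad
\|(v_t-r_t)-(v^\circ-r^\circ)\|\le d_t.
\]
The second bound and the recursion give
$(t+1)d_{t+1}\le td_t+\|v^\circ\|+(2t+1)\|r^\circ\|$. By induction,
$d_t\le\|v^\circ\|+t\|r^\circ\|$. Now Lemma~\ref{lem:potential} and
monotonicity yield
\begin{align*}
N\|r_N\|^2\le-\ip{r_N}{v_N}
&\le-\ip{r_N}{v^\circ}-\ip{r^\circ}{v_N-v^\circ}\\
&\le\big(\|r_N\|+\|r^\circ\|\big)\|v^\circ\|+N\|r^\circ\|^2.
\end{align*}
Subtract $N\|r^\circ\|^2$ and divide by $N(\|r_N\|+\|r^\circ\|)$. If
this quantity is zero, the claim is trivial.
\end{proof}

\subsection{Proofs of the convergence guarantees}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $M=(R^2/s+s\zs^2)^{1/2}$ and $\delta_n=2^{1-n}M/N$. We prove by
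induction on $n=i+l$ that
\begin{equation}\label{eq:induct}
\res_{s_{i,l}}(Z_{i,l})\le\delta_n.
\end{equation}
The theorem is the case $i=l=k$. For $n=0$, apply
Lemma~\ref{lem:compare} with $Z^\circ=Z^\star$. For $n\ge1$, abbreviate
$\sigma=s_{i,l}$ and $\delta=\delta_{n-1}$.

\paragraph{Interior cells:}
Suppose that $i,l\ge1$. The states $Z_1=Z_{i,l-1}$ and $Z_2=Z_{i-1,l}$
were computed at stepsizes $16\sigma$ and $\sigma/16$. By the inductive
hypothesis,
\begin{equation}\label{eq:neighbors}
\sqrt\sigma\|p_1\|\le\frac\delta4,\quad
\frac{\|e_1\|}{\sqrt\sigma}\le4\delta,\qquad
\sqrt\sigma\|p_2\|\le4\delta,\quad
\frac{\|e_2\|}{\sqrt\sigma}\le\frac\delta4.
\end{equation}
The state $Z^\circ$ from Definition~\ref{def:sens} therefore satisfies
\[
\res_\sigma(Z^\circ)\le\frac{\sqrt2}4\delta,\qquad
\frac{\|x^\circ-x_1\|}{\sqrt\sigma}\le\frac{17}4\beta\delta,\qquad
\sqrt\sigma\|h^\circ-h_2\|\le\frac{17}4\beta\delta.
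\]
The anchors of this cell are $x_1$ and $h_2$. As $N\ge42\beta$,
Lemma~\ref{lem:compare} gives
\[
\res_\sigma(Z_{i,l})\le\sqrt2\Big(\frac14+\frac{17}{168}\Big)\delta
\le\frac\delta2.
\]

\paragraph{Boundary cells:}
Suppose that $l=0$, so that $\sigma=16^ns$. Apply
Definition~\ref{def:sens} to $Z_1=Z^\star$ and $Z_2=Z_{i-1,0}$. The
bounds~\eqref{eq:neighbors} still hold. Since $p^\circ=0$, we now have
$\res_\sigma(Z^\circ)\le\delta/4$. The model anchor is $x^0$ rather
than $x_1=\xs$. This adds at most
$R/\sqrt\sigma\le4^{-n}M\le N\delta/8$ to the distance in
Lemma~\ref{lem:compare}. The rest of that distance is at most
$\beta\|e_2\|/\sqrt\sigma+\beta\sqrt\sigma\|p_2\|\le\frac{17}4\beta\delta$.
Hence
\[
\res_\sigma(Z_{i,0})\le\Big(\frac14+\frac18+\frac{17}{168}\Big)\delta
\le\frac\delta2.
\]
If $i=0$, take $Z_1=Z_{0,l-1}$ and $Z_2=Z^\star$. Now $e^\circ=0$, and
the correction anchor is $0$ rather than $h^\star$. This adds at most
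$\sqrt\sigma\zs\le4^{-n}M$ to the distance, so the same estimate
applies. Since $\delta_n=\delta/2$, the induction is complete.

\subsubsection{Proof of Corollary~\ref{cor:main}}\label{pf:cor}

For part (b), every state satisfies
$\|A(x)\|\le\|p\|+L\|e\|\le\sqrt{2L}\res_{1/L}(Z)$. The claim follows
from Theorem~\ref{thm:main}.

For part (a), apply Definition~\ref{def:sens} to a state $Z_1=Z$ and to
$Z_2=Z^\star$. We obtain $x^\circ$ with $p\in A(x^\circ)$ and
$\|x^\circ-x\|\le\beta\|e\|$. Strong monotonicity gives
$\|x^\circ-\xs\|\le\|p\|/\mu=Ns\|p\|$. Consequently,
\begin{equation}\label{eq:dist}
\|x-\xs\|\le\sqrt{s(N^2+\beta^2)}\,\res_s(Z)\le1.01N\sqrt s\,\res_s(Z).
\end{equation}

It remains to account for the errors $b_\sigma=b\sqrt{\sigma/s}$. In
each cell, let $Z_{i,l}$ be the state that an exact run would return
from the anchors actually used. If the inputs $w^t$ of the exact and
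inexact runs differ by $\Delta_t$, then nonexpansiveness gives
$\Delta_{t+1}\le\frac t{t+1}(\Delta_t+2b_\sigma)$. Thus
$\Delta_t\le(t-1)b_\sigma$. Since $J$ and $I-J$ are nonexpansive, the
computed model and corrections are within $Nb_\sigma$ and
$Nb_\sigma/\sigma$ of those of $Z_{i,l}$.

In a cell of stepsize $\sigma$, the anchors therefore differ from
$x_1$ and $h_2$ by at most $Nb_{16\sigma}$ and
$16Nb_{\sigma/16}/\sigma$. This increases the distance in
Lemma~\ref{lem:compare} by at most $4\sqrt2Nb/\sqrt s$. The inductive
step of Section~\ref{pf:main} now gives the bound
$\delta/2+6b/\sqrt s$. Hence~\eqref{eq:induct} holds with
$\delta_n=2^{1-n}M/N+12b/\sqrt s$. Substituting into~\eqref{eq:dist}
and adding $Nb$ for the last cell proves~\eqref{eq:new}.

\subsubsection{Proof of Theorem~\ref{thm:free}}\label{pf:free}

Summing the geometric series, we find
\[
S:=S_T=\frac{\rho sK}{1-\rho},\qquad
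Q:=\rho^{-T}S_T'=\frac K{(1-\rho)s},\qquad
4SQ=\frac{K^2}{\theta^2}.
\]
Divide the inequality of Lemma~\ref{lem:potential} by $\rho^T$, and
subtract $\ip p{x-\xs}+\ip e{h-h^\star}\ge0$. This gives
\[
S\|p\|^2+\ip p{\xs-x^0}+Q\|e\|^2+\ip e{Kh+h^\star}\le0,
\]
and so
\[
\big(S\|p\|^2-R\|p\|\big)+\big(Q\|e\|^2-K\widetilde\zeta\|e\|\big)\le0.
\]
The brackets are at least $-R^2/(4S)$ and
$-K^2\widetilde\zeta^2/(4Q)$, respectively. Therefore
\[
\|p\|^2-\frac RS\|p\|\le\theta^2\widetilde\zeta^2,\qquad
\|e\|^2-\frac{K\widetilde\zeta}Q\|e\|\le\frac{\theta^2R^2}{K^2}.
\]
Part (a) follows, because $y^2-\alpha y\le\omega^2$ implies
$y\le\alpha+\omega$ for $\alpha,\omega\ge0$.

For part (b), put $E=L\|e\|$ and $\widehat\zeta=\zeta(x)+\zs/K$. The
block vector $(A_j(x))_j$ is within $E$ of $g$. Hence
$\|A(x)\|\le\|p\|+E$ and $\widetilde\zeta\le\widehat\zeta+E$. Using
part (a), $1-\rho\le2\theta$ and $(1-\rho)\eta\le1/2$, we get
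\[
E\le2\theta\eta\widehat\zeta+\frac E2+\frac{\theta LR}K,
\qquad\text{so}\qquad
E\le4\theta\eta\widehat\zeta+\frac{2\theta LR}K.
\]
For $\theta\le1$ we have
$(1-\rho)/\rho=2\theta(\theta+\sqrt{1+\theta^2})\le5\theta$. Thus
\[
\|A(x)\|\le\theta\widehat\zeta+2E+\frac{5\theta LR}{\eta K}
\le(1+8\eta)\theta\widehat\zeta+\Big(4+\frac5\eta\Big)\frac{\theta LR}K.
\]
Both $1+8\eta$ and $4+5/\eta$ are at most $7/\eta$, which gives the
claim.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We first reduce to a question about projections. The reduction uses
random rotations and small flat regions, following~\cite{WS16,Woo18}.
Given orthogonal projections $P_1,\dots,P_m$ on $\R^n$ and a vector
$a\in\R^n$, define $V_0=\{0\}$ and, for $1\le t\le T$,
\[
W_{t,j}=V_{t-1}+P_jV_{t-1}+\spn\{P_ja\},\qquad V_t=\sum_jW_{t,j}.
\]

\begin{lemma}\label{lem:hide}
Fix $\tau>0$. For all large enough $d$ and every protocol, there are a
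matrix $U\in\R^{d\times n}$ with orthonormal columns and convex
$L$-smooth losses with the following properties.
\begin{enumerate}
\item Each $f_j(x)$ depends only on $P_jU^\T x$, is minimized at $Ua$,
and satisfies
\[
\|\nabla f_j(x)-LUP_j(U^\T x-a)\|\le\tau\qquad\text{for all }x.
\]
\item With probability at least $3/4$, we have
$\dist(U^\T\xh,V_T)\le\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_{t,j}$ project onto $W_{t,j}$, and set $\Pi_{0,j}=0$ and
$\Pi_{T+1,j}=I$. The spaces $W_{t,j}$ increase with $t$ and are
invariant under $P_j$. Hence $Q_{t,j}=P_j(\Pi_{t,j}-\Pi_{t-1,j})$, for
$1\le t\le T+1$, are mutually orthogonal projections with sum $P_j$.
Since $P_ja\in W_{1,j}$, we have $Q_{t,j}a=0$ for $t\ge2$. Choose
$\tau_0\in(0,\tau]$ with $L\tau_0\sqrt{T+1}\le\tau$, and define
\[
f_j^t(x)=\frac L2\sum_{i=1}^t
\big(\|Q_{i,j}(U^\T x-a)\|-\tau_0\big)_+^2,\qquad f_j=f_j^{T+1}.
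\]
The summands are convex and $L$-smooth, and act on orthogonal blocks
of coordinates. Setting $\tau_0=0$ changes the gradient of each by at
most $L\tau_0$. This proves (a) for every $U$.

Call a query $z$ of client $j$ in round $t$ \emph{good} if
$\|(I-\Pi_{t,j})U^\T z\|\le\tau_0$. At a good query, all summands with
$i>t$ are at their minimum value zero. The proximal map acts block by
block, so it leaves those blocks unchanged. Thus $f_j$ and $f_j^t$
give identical answers to a good query.

Draw $U$ uniformly, independently of the seed. Consider the auxiliary
run in which round $t$ is answered using $f_j^t$. The function $f_j^t$
depends on $U$ only through its restriction to $W_{t,j}$, and this
space contains $V_{t-1}$. Each query $z$ of client $j$ in round $t$ is
therefore determined by the seed and that restriction. Given these, for
a unit vector $v\perp W_{t,j}$, the vector $Uv$ is uniform on the unit
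sphere of a subspace of dimension at least $d-n$. Hence
\[
\mathbf E\,\|(I-\Pi_{t,j})U^\T z\|^2\le\frac{n\Lambda^2}{d-n}.
\]
The same bound holds for $\mathbf E\dist(U^\T\xh,V_T)^2$ in the
auxiliary run. Apply Markov's inequality to these at most $mT\Lambda+1$
quantities. For large $d$, with probability at least $3/4$, all queries
are good and $\dist(U^\T\xh,V_T)\le\tau$. On this event the true and
auxiliary runs coincide, by induction over the queries. By Fubini's
theorem, some fixed $U$ satisfies (b).
\end{proof}

\paragraph{Proof of part (a):}
We use a chain whose links alternate between two clients, as
in~\cite{AS15}. Let $q=(\beta-1)/(\beta+1)$ and $n=T+1$. In terms of
the standard basis $\mathsf e_1,\dots,\mathsf e_n$, define
\[
\nu_1=\mathsf e_1,\qquad
\nu_i=\frac{\mathsf e_i-q\,\mathsf e_{i-1}}{\sqrt{1+q^2}}\quad(i\ge2).
\]
The odd-indexed $\nu_i$ are orthonormal, as are the even-indexed ones.
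Let $P_1$ and $P_2$ project onto their respective spans. The matrix
with columns $\nu_i$ is $I$ minus $q$ times a shift, multiplied by a
diagonal matrix with entries at least $(1+q^2)^{-1/2}$. Its squared
singular values are thus at least
\[
\gamma=\frac{(1-q)^2}{1+q^2}=\frac2{1+\beta^2}.
\]
So~\eqref{eq:riesz} holds for the projections $UP_jU^\T$. By
Proposition~\ref{prop:examples}(d) with $\lambda=0$, the losses of
Lemma~\ref{lem:hide} have sensitivity at most $\beta$. Moreover,
$(P_1+P_2)/2\succeq I/(1+\beta^2)$.

Take $a=\alpha(1,q,\dots,q^T)$ with $\|a\|=R$, so that
$\alpha\ge R\sqrt{1-q^2}\ge R/\beta$. This vector is orthogonal to
$\nu_i$ for $i\ge2$. By induction,
$V_t\subseteq\spn\{\mathsf e_1,\dots,\mathsf e_t\}$, and hence
$\dist(a,V_T)\ge Rq^T/\beta$. On the event in Lemma~\ref{lem:hide},
\[
\|\nabla F(\xh)\|\ge\frac L{1+\beta^2}\Big(\frac{Rq^T}\beta-\tau\Big)-\tau.
\]
For small $\tau$, this is at least $LRq^T/(3\beta^3)$.

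\paragraph{Proof of part (b):}
Put $\alpha=\theta'^2/(1+\theta'^2)$ and
\[
\varrho=\frac{1-\sqrt\alpha}{1+\sqrt\alpha}=\exp(-2\arsinh\theta').
\]
Distinct nodes $\omega_0,\dots,\omega_T\in[\alpha,1]$ have Lagrange
coefficients $\lambda_i$ such that $\psi(0)=\sum_i\lambda_i\psi(\omega_i)$
for all polynomials $\psi$ of degree at most $T$. For ordered nodes,
the signs of the $\lambda_i$ alternate. Take the nodes to be the
extremal points of the degree-$T$ Chebyshev polynomial of $[\alpha,1]$.
Applying the identity to that polynomial gives
\[
\Gamma:=\sum_i|\lambda_i|=\tfrac12(\varrho^{-T}+\varrho^T)\le\varrho^{-T}.
\]
Now round each node up to a multiple of $1/m$. For large $m$, the
nodes remain distinct, and $\Gamma\le2\varrho^{-T}$ by continuity.

Index the coordinates by the strings $\xi\in\{0,1\}^m$ whose mean is
one of the nodes. Let $\pi$ spread mass $|\lambda_i|/\Gamma$ uniformly
over the strings of mean $\omega_i$. Set $a_\xi=R\sqrt{\pi(\xi)}$, and
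let $P_j$ multiply coordinate $\xi$ by $\xi_j$. By induction on $t$,
each $v\in V_t$ satisfies $(a-v)_\xi=a_\xi\Psi(\xi)$ for some
polynomial $\Psi$ of degree at most $t$ with $\Psi(0)=1$.

We use the symmetrization argument of Minsky and Papert~\cite{MP69}.
Over strings of mean $\omega$, a product of $l$ distinct bits has
average $\prod_{i=0}^{l-1}(m\omega-i)/(m-i)$. So for $v\in V_T$, the
average of $\Psi$ is a polynomial $\psi(\omega)$ of degree at most $T$
with $\psi(0)=1$. Therefore
\[
\|a-v\|\ge R\,\mathbf E_\pi|\Psi|
\ge\frac R\Gamma\sum_i|\lambda_i|\,|\psi(\omega_i)|
\ge\frac R\Gamma\ge\frac{R\varrho^T}2.
\]

Let $r=U^\T\xh-a$ and $g_j=LUP_jr$. The mean $P$ of the projections
satisfies $P\succeq\alpha I$. It follows that
$\|\overline g\|\ge L\alpha\|r\|$ and
$\|g\|^2=L^2r^\T Pr\le\|\overline g\|^2/\alpha$. The latter is
equivalent to $\|g^\perp\|\le\|\overline g\|/\theta'$. On the event in
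Lemma~\ref{lem:hide}, we conclude that
\[
\|\nabla F(\xh)\|-\theta\zeta(\xh)
\ge\Big(1-\frac\theta{\theta'}\Big)L\alpha
\Big(\frac{R\varrho^T}2-\tau\Big)-(1+\theta)\tau.
\]
Taking $\tau$ small proves the claim with $c=\alpha(1-\theta/\theta')/3$.

\subsection{Properties of the sensitivity}

\subsubsection{Proof of Proposition~\ref{prop:examples}}\label{pf:examples}

Except in case (d) with $\lambda=0$, the function
$x\mapsto\frac1m\sum_jf_j(x+e_j)-p^\T x$ is finite and strongly convex.
Its minimizer gives a state with any prescribed $(p,e)$. It then
suffices to show that differences between states satisfy
\begin{equation}\label{eq:two}
\|\Delta x\|\le\beta\|\Delta e\|\ \text{ if }\Delta p=0,\qquad
\|\Delta h\|\le\beta\|\Delta p\|\ \text{ if }\Delta e=0.
\end{equation}

\paragraph{Cases (a)--(c):}
Suppose that $\Delta g_j=H_j\Delta u_j$ for symmetric matrices $H_j$
with invertible mean $H$. Define $D\colon\R^d\to(\R^d)^m$ by
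$(Dy)_j=(H_j-H)H^{-1}y$. If $\Delta e=0$, then $\Delta h=D\Delta p$. If
$\Delta p=0$, then
\begin{equation}\label{eq:adjoint}
\Delta x=-H^{-1}\frac1m\sum_jH_j\Delta e_j=-D^*\Delta e.
\end{equation}
So~\eqref{eq:two} holds with constant $\|D\|$. Expanding $D^*D$ shows
that $\|D\|^2$ is the right side of~\eqref{eq:lsbeta}. In case (b), the
$H_j$ are the Hessians and $(p,e)$ determines the state, so this
constant is the best possible.

In case (c), we can take the $H_j$ diagonal in the common basis, with
positive entries. Then $\frac1m\sum_jH_j^2\preceq mH^2$, and so
$\|D\|^2\le m-1$.

In case (a), the map $\nabla f_j-\frac{L+\ell}2I$ is
$\frac{L-\ell}2$-Lipschitz. We can therefore take $H_j$ to be
$\frac{L+\ell}2I$ plus a multiple of a reflection, with
$\ell I\preceq H_j\preceq LI$. Then
\[
\frac1m\sum_jH_j^2\preceq(L+\ell)H-L\ell I
\preceq\frac{(L+\ell)^2}{4L\ell}H^2,
\]
which gives $\|D\|^2\le(\kappa-1)^2/(4\kappa)$.

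\paragraph{Case (d):}
Let $\mathcal N=\{v:v_j\in\range P_j\text{ for all }j\}$.
Condition~\eqref{eq:riesz} says that
$\|v^\perp\|\le\beta\|\overline v\|$ on $\mathcal N$. Any two states
satisfy $\Delta g=\lambda\Delta u+v$ for some $v\in\mathcal N$ with
$\ip v{\Delta u}\ge0$.

First let $\lambda>0$. If $\Delta p=0$, then $\overline v=-\lambda\Delta x$,
and
\[
\lambda\|\Delta x\|^2\le\ip{v^\perp}{\Delta e}
\le\beta\lambda\|\Delta x\|\,\|\Delta e\|.
\]
If $\Delta e=0$, then $\ip{\overline v}{\Delta x}\ge0$, so
$\|\overline v\|\le\|\Delta p\|$, while $\Delta h=v^\perp$. This
proves~\eqref{eq:two}.

Now let $\lambda=0$, and fix $Z_1,Z_2$. The linear functional
$\overline v\mapsto\ip{v^\perp}{e_1-e_2}$ is well defined on
$\{\overline v:v\in\mathcal N\}$ and has norm at most
$\beta\|e_1-e_2\|$. Represent it by a vector $y\in\R^d$ of the same
norm. Then $y+e_2-e_1$ is orthogonal to $\mathcal N$. Adding it to the
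local models of $Z_1$ leaves their subdifferentials unchanged. We
obtain a state with components $(x_1+y,e_2,p_1,h_1)$. Finally, the
gradients of $Z_1$ and $Z_2$ differ by an element of $\mathcal N$, so
$\|h_1-h_2\|\le\beta\|p_1-p_2\|$.

\subsubsection{Proof of Proposition~\ref{prop:fedprox}}\label{pf:fedprox}

Put $u_j=\prox_{sf_j}(x_s)$ and $g_j=(x_s-u_j)/s$. This is a state $Z$
with $x=x_s$, $p=0$ and $e=-sh$. Comparing it with $Z^\star$
in~\eqref{eq:mono} gives $\ip h{h-h^\star}\le0$, so $\|h\|\le\zs$.
Definition~\ref{def:sens}, applied to $Z$ and $Z^\star$, produces a
solution within $\beta\|e\|\le\beta s\zs$ of $x_s$. By uniqueness, that
solution is $\xs$.

For quadratic losses, equation~\eqref{eq:adjoint} gives
$x_s-\xs=sD^*h$. As $s\to0$, we have $u\to\xs$ and hence
$h\to h^\star$. The linear terms can make $h^\star$ any block vector of
mean zero, and the range of $D$ consists of such vectors. So the supremum of $\|D^*h^\star\|/\|h^\star\|$
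equals $\|D\|$.

\section{Discussion}\label{sec:discussion}

When clients can take proximal steps, the worst-case linear rate of
federated optimization is set by sensitivity. Curvature affects the
rate only through its effect on this number. The quantity that bounds
how far \fedprox\ lands from the solution thus also determines, up to
a constant, the cost of reaching the solution. Without a sensitivity
bound, relative cancellation of the client gradients still takes only
logarithmically many rounds, and Corollary~\ref{cor:complexity} gives
the leading constant.

These guarantees concern rounds of communication. \msplit\ sends
$O((1+\beta)\log^2(1/\eps))$ vectors per client in total, and its
largest stepsizes make the local problems about as hard as full local
minimization. We have not optimized the constant $42$ or tested the
method numerically. When $\beta$ is comparable to $\sqrt\kappa$, the
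guarantee for \fedsplit\ is better by a constant factor. Our lower
bounds apply to oracle protocols with bounded queries in high
dimension.

Two questions stand out. First, Definition~\ref{def:sens} compares
clients at different local models, so identical nonquadratic losses
can have positive sensitivity. We do not know whether a rate free of
curvature is possible if the bound on $h$ is assumed only between
states with $e=0$. Second, at the value of $\beta$ in
Proposition~\ref{prop:examples}(a), the contraction factor
in~\eqref{eq:pw} equals $\beta/(1+\sqrt{1+\beta^2})$. It is open
whether this exact factor can be attained on every problem of
sensitivity at most $\beta$.

\end{document}
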